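# The Number of Global Maximizations Needed in Continuous Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the global maximizations needed to find an $\varepsilon$-stationary point of a continuous minimax problem on a closed convex subset of $\mathbb R^n$. The objective is $\rho$-weakly convex and $G$-Lipschitz in the minimizing variable, and the initial gap is at most $\Delta$. Let $\Gamma=G/\varepsilon\ge2$ and $T=\rho\Delta/\varepsilon^2\ge1$. We give a deterministic algorithm that retains its maximizers and uses $O(\min\{n(T+\log\Gamma),\Gamma^2T\})$ maximizations. Conversely, fix $K\ge2$, let $T\le\Gamma^K$, and let $n$ and $T$ exceed constants depending on $K$. Then every randomized algorithm needs $\Omega_K(\min\{n,\Gamma^2\}T)$ maximizations, on $\mathbb R^n$ or on a cube of side $2\Delta/\varepsilon$, even if each one returns all the maximizers. The bounds agree when also $T\ge\log\Gamma$. In particular, in every fixed dimension above an absolute constant, the complexity is $\Theta(n\rho\Delta/\varepsilon^2)$ as $\varepsilon\to0$.

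**Keywords** Continuous minimax · Semi-infinite programming · Weakly convex functions · Oracle complexity

## 1 Formulation of the Problem

Rustem, Žaković and Parpas [1] study an interior point algorithm for problems of the form

$$\min_{x\in X}\Phi(x),\qquad \Phi(x)=\max_{y\in Y}f(x,y), \tag{1}$$

where $Y$ is infinite and $f$ need not be convex in $x$ or concave in $y$. Every evaluation of $\Phi$ is a global optimization problem. Their algorithm stores the maximizers it finds and builds descent directions from them. When these do not suffice, it takes exchange steps from semi-infinite programming [2]. The analysis supposes that the at most $n+1$ maximizers required by Carathéodory's theorem have been identified, and it does not bound the cost of finding them.

This paper determines that cost. We show that $O(n)$ maximizations per descent step are enough on average, apart from a logarithmic initial cost. We also show that no reuse of earlier maximizers improves the resulting worst-case bound, until $n$ is so large that the dimension-free bound is smaller.

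Throughout, $X\subseteq\mathbb R^n$ is closed and convex, and the maximum in (1) is attained. This includes the feasible sets of [1] with affine equality constraints. The Euclidean norm is written $|\cdot|$. A function is *$\rho$-weakly convex* if adding $\frac\rho2|\cdot|^2$ makes it convex. We assume the following.

**(A1)** Each $f(\cdot,y)$ is $\rho$-weakly convex and $G$-Lipschitz on $X$.

**(A2)** The initial point $z_0\in X$ satisfies $\Phi(z_0)-\inf_X\Phi\le\Delta$.

An algorithm knows $X,z_0,\rho,G,\Delta$ and $\varepsilon$. A *call* at $x\in X$ is one global maximization. It returns the function $f(\cdot,y)$ for some maximizer $y$ at $x$. Only calls are counted.

For $z\in X$, let $\hat z$ minimize $\Phi+\rho|\cdot-z|^2$ over $X$. As usual [3], $z$ is *$\varepsilon$-stationary* if $2\rho|z-\hat z|\le\varepsilon$. In that case

$$\Phi'(\hat z;v)\ge-\varepsilon|v|\quad\text{for every feasible direction }v\text{ at }\hat z. \tag{2}$$

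We use the scale-invariant parameters

$$\Gamma=G/\varepsilon,\qquad T=\rho\Delta/\varepsilon^2 .$$

Let $\mathcal N$ be the least number of calls with which a randomized algorithm can find an $\varepsilon$-stationary point, with probability at least $1/2$, on every such problem. Fix $K\ge2$. We prove that

$$\mathcal N=\Theta\Big(\min\Big\{n,\frac{G^2}{\varepsilon^2}\Big\}\,\frac{\rho\Delta}{\varepsilon^2}\Big)\qquad\text{if }n\ge n_0\text{ and }\max\{C_0,\log\Gamma\}\le T\le\Gamma^K. \tag{3}$$

Here $n_0$, $C_0$ and the implied constants depend only on $K$. For fixed $\rho,G,\Delta$ and $K=3$, the conditions on $T$ hold for all small $\varepsilon$. The lower bound uses $\mathbb R^n$ or a cube whose side grows like $\Delta/\varepsilon$. We do not claim it for a fixed bounded set.

Two upper bounds were known. The subgradient method gives $O(\Gamma^2T)$ [3]. Solving each proximal subproblem by the center of gravity method [4] gives $O(nT\log\Gamma)$; see [5] for a related cutting plane method. Li and Pan [6] proved that the first bound is optimal when the dimension is unrestricted, using a chain with at least as many coordinates as calls. Liu [7] extended this to randomized and parallel algorithms in sufficiently high dimension, for $T\le\Gamma^4$.

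For sequential algorithms, (3) shows that the dimension-free bound becomes optimal exactly at dimensions of order $\Gamma^2$. It gives the complexity in all smaller dimensions down to a constant, and it shows that the factor $\log\Gamma$ is unnecessary. Some restrictions on $T$ and $n$ are to be expected. In fixed dimension, the dependence on a very large gap is polylogarithmic [8]. For smooth functions, the order $\varepsilon^{-2}$ is optimal in high dimension [9] but not in the plane [10].

Formula (3) also gives the first-order oracle complexity of weakly convex minimization. Let $\Phi$ be any $\rho_0$-weakly convex, $G_0$-Lipschitz function on $\mathbb R^n$, and let $\rho\ge\rho_0$. Let $H(t)=\rho t^2/2$ for $t\le4G_0/\rho$, continued with slope $4G_0$. Put

$$f\big(x,(q,\varphi,u)\big)=\varphi+\langle u,x-q\rangle-H(|x-q|),\qquad Y=\{(q,\Phi(q),u):q\in X,\ u\in\partial\Phi(q)\}. \tag{4}$$

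Each $f(\cdot,y)$ is $5G_0$-Lipschitz and has a $\rho$-Lipschitz gradient. It lies below $\Phi$. This follows from weak convexity when $|x-q|\le4G_0/\rho$, and from $H(t)>2G_0t$ otherwise. Thus $\Phi$ is the max function of (4) on $X$. If $\rho>\rho_0$, the inequality is strict for $x\ne q$. The set of all maximizers at $x$ then carries exactly the information $(\Phi(x),\partial\Phi(x))$.

We now state the algorithm. It keeps a center $z_k$ and the set $Y_k$ of all maximizers found so far. Define

$$\delta=\frac{\varepsilon^2}{8\rho},\qquad \Psi_k(x)=\max_{y\in Y_k}f(x,y)+\rho|x-z_k|^2-\Phi(z_k).$$

**Step 0:** *Initialization.* Make a call at $z_0$. Let $Y_0$ consist of the maximizer returned, and set $k=0$.

**Step 1:** *Discrete minimax problem.* Let $a_k$ minimize $\Psi_k$ over $X$, and put $\gamma_k=-\Psi_k(a_k)$. If $\gamma_k\le\delta$, stop and return $z_k$.

**Step 2:** *Interior point.* Let $b_k$ be the centroid of $S_k=\{x\in X:\Psi_k(x)\le-\delta/2\}$.

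**Step 3:** *New maximizers.* Make calls at $a_k$ and $b_k$. Add the two maximizers to $Y_k$ to obtain $Y_{k+1}$.

**Step 4:** *Descent test.* If some $q\in\{a_k,b_k\}$ satisfies

$$\Phi(q)+\rho|q-z_k|^2\le\Phi(z_k)-\delta/2, \tag{5}$$

set $z_{k+1}=q$ (a *descent step*). Otherwise set $z_{k+1}=z_k$ (a *null step*). Increase $k$ and go to Step 1.

The components come from proximal bundle methods [11], level methods [12] and the center of gravity method. The new point is the estimate of how much information survives a change of center (Lemma 2.3).

## 2 Convergence Results

Volumes and centroids are taken in the affine hull of $X$. We may therefore assume that $X$ has interior points.

The function $\Psi_k$ is $\rho$-strongly convex. It vanishes at $z_k$, because $Y_k$ contains a maximizer there. Hence, on $X$,

$$\Psi_k(x)\ge-\gamma_k+\tfrac\rho2|x-a_k|^2,\qquad \Psi_k(x)\ge\rho|x-z_k|^2-G|x-z_k|. \tag{6}$$

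It follows that $\gamma_k\le G^2/(4\rho)$, and that $a_k$ and $S_k$ lie within distance $G/\rho$ of $z_k$.

**Lemma 2.1** *If $\gamma_k\le\delta$, then $z_k$ is $\varepsilon$-stationary.*

*Proof* The function $\Phi+\rho|\cdot-z_k|^2-\Phi(z_k)$ is $\rho$-strongly convex, vanishes at $z_k$, and is at least $\Psi_k\ge-\delta$. Therefore $\frac\rho2|z_k-\hat z_k|^2\le\delta$, which is the assertion. □

We use Grünbaum's theorem [13] in the following form. A convex subset of a convex body that omits the centroid has at most $1-1/e$ times its volume. The second estimate in the next lemma is the usual bundle argument [11].

**Lemma 2.2** *Suppose that iteration $k$ is a null step and that iteration $k+1$ does not stop. Put $u_k=\gamma_k-\delta/2$. Then*

$$\operatorname{vol}S_{k+1}\le(1-1/e)\operatorname{vol}S_k,\qquad \frac1{u_{k+1}}\ge\frac1{u_k}+\frac{\rho}{19G^2}.$$

*Proof* We have $\Psi_{k+1}\ge\Psi_k$. Since (5) fails, $\Psi_{k+1}>-\delta/2$ at $a_k$ and at $b_k$. Thus $S_{k+1}$ is a convex subset of $S_k$ that omits $b_k$, which gives the first estimate.

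By (6), $u_k-u_{k+1}\ge\frac\rho2|a_{k+1}-a_k|^2$. Within distance $G/\rho$ of $z_k$, the function $\Psi_{k+1}$ is $3G$-Lipschitz. Hence $u_{k+1}\le3G|a_{k+1}-a_k|$. With $\alpha=\rho/(18G^2)$, we obtain $u_k\ge u_{k+1}(1+\alpha u_{k+1})$. Therefore

$$\frac1{u_{k+1}}-\frac1{u_k}\ge\frac{\alpha}{1+\alpha u_{k+1}}.$$

Finally, $\alpha u_{k+1}\le1/72$. □

**Lemma 2.3** *Suppose that iteration $k$ is a descent step, and let $D_k=\Phi(z_k)-\Phi(z_{k+1})$. Then*

$$\operatorname{vol}S_{k+1}\le(24D_k/\delta)^n\operatorname{vol}S_k .$$

*Proof* Write $z,z',a,\gamma,D$ for $z_k,z_{k+1},a_k,\gamma_k,D_k$. By (5), $D\ge\delta/2+\rho|z'-z|^2$. Since $z'\in S_k$, (6) gives $\rho|a-z'|^2\le2\gamma$.

Let $x\in S_{k+1}$. As $Y_k\subseteq Y_{k+1}$,

$$\begin{aligned}
\Psi_k(x)&\le\Psi_{k+1}(x)-D+\rho|x-z|^2-\rho|x-z'|^2\\
&\le2\rho\langle x-z',z'-z\rangle\\
&\le2\rho|z'-z|\,|x-a|+2\rho|z'-z|\,|a-z'|\\
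&\le\tfrac\rho4|x-a|^2+5D+2\gamma .
\end{aligned}$$

Put $\lambda=\delta/(24D)\le1/12$. Strong convexity and $\gamma>\delta$ give

$$\begin{aligned}
\Psi_k(a+\lambda(x-a))&\le-(1-\lambda)\gamma+\lambda\Psi_k(x)-\tfrac\rho2\lambda(1-\lambda)|x-a|^2\\
&\le-(1-3\lambda)\gamma+5\lambda D\le-\tfrac{13}{24}\delta .
\end{aligned}$$

Thus $a+\lambda(S_{k+1}-a)\subseteq S_k$. □

**Theorem 2.1** *Assume (A1), (A2), $\Gamma\ge2$ and $T\ge1$. The algorithm returns an $\varepsilon$-stationary point after at most*

$$C\min\{n(T+\log\Gamma),\ \Gamma^2T\}$$

*calls, where $C$ is an absolute constant.*

*Proof* There are at most $2\Delta/\delta=16T$ descent steps. An iteration that does not stop has $0<1/u_k<2/\delta$. By Lemma 2.2, at most $1+304\Gamma^2$ such iterations have the same center. This proves termination and the bound $O(\Gamma^2T)$. The output is $\varepsilon$-stationary by Lemma 2.1.

For the other bound, let $k$ be the last iteration that does not stop, and let $\nu$ be the number of null steps before it. Sums over $i$ below run over the earlier descent steps. We have $\sum_i\log(24D_i/\delta)\le9\Delta/\delta=72T$. Lemmas 2.2 and 2.3 therefore give

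$$\operatorname{vol}S_k\le(1-1/e)^\nu e^{72nT}\operatorname{vol}S_0. \tag{7}$$

Since $D_i\ge\varepsilon^2/(16\rho)$, we have $|z_k-z_0|\le\sum_i\sqrt{D_i/\rho}\le4\Delta/\varepsilon$. Hence $S_0$ lies within distance $\ell=2G/\rho+4\Delta/\varepsilon$ of $a_k$.

Within distance $2G/\rho$ of $z_k$, the function $\Psi_k$ is $5G$-Lipschitz. As $\Psi_k(a_k)<-\delta$, the set $S_k$ contains every point of $X$ within distance $\delta/(10G)$ of $a_k$. In particular, it contains $a_k+\lambda(S_0-a_k)$, where

$$1/\lambda=10G\ell/\delta=160\Gamma^2+320\Gamma T.$$

The volume of $S_0$ is positive. Comparing $\operatorname{vol}S_k\ge\lambda^n\operatorname{vol}S_0$ with (7) gives $\nu=O(n(T+\log\Gamma))$. □

## 3 Construction of the Hard Problems

The hard function has a long random valley, with stationary points only at its end. Hidden paths were used for smooth functions in low dimension in [10, 14, 15]. Here every piece of the valley of constant length must cost about $m$ calls, where $m$ is of order $\min\{n,\Gamma^2\}$. The same coordinates must serve for all the pieces.

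We divide the valley into $N$ cells. Each cell has a *lock*, which is a random vector that takes about $m$ calls to locate. Later cells are concealed by *walls*, whose openings are placed by random *keys*. Weak convexity forces a high wall to have a wide opening, and a wide opening takes a long time to move. We therefore use walls on many scales, with the higher walls renewed less often.

Write

$$x=(\tau,x^A,x^B,x^U)\in\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R^m,\qquad 1\le m\le d.$$

We call $\tau$ the time and $A,B,U$ the blocks. From now on, $C$ denotes constants that depend only on the fixed number $K\ge2$.

**Scales.** Put $P=10^{12}$ and $\zeta=e^{-30}/3$. Define

$$N_0=1,\qquad R_j=\big\lceil PN_j^{1/(2K)}\big\rceil,\qquad N_{j+1}=R_jN_j,$$

$$\kappa_j=MR_j^2,\qquad w_j=P^4MN_j/R_j,\qquad L_j=2w_jR_j^{1/2}.$$

Here $M\ge100$ is a sufficiently large constant depending only on $K$. Since $N_j\ge P^j$, the series $\sum R_j^{-1/2}$ converges. Each $L_j$ is proportional to $M$, so we can require

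$$\sum_{j\ge0}42L_j/N_j\le M^2,\qquad 47+42L_0\le\zeta M^{3/2}. \tag{8}$$

We have $R_j^3\le8P^3N_j$ and $R_j\le2R_{j-1}^{5/4}$. The latter gives $L_{j-1}/w_j=2R_jR_{j-1}^{-3/2}\le0.004$. Consequently,

$$w_j\ge5+\kappa_j+12M^2N_{j+1}/\kappa_j,\qquad 2\sum_{i<j}L_i\le w_j/5. \tag{9}$$

The number of cells $N$ is assumed to satisfy $N_J\le N<N_{J+1}$ and $N_J\mid N$ for some $J$.

**The schedule.** Cell $t\in\{1,\dots,N\}$ occupies a time interval $[\theta_t,\theta_{t+1}]$, with $\theta_1=0$. It begins with a *quiet part* of length $M^2$. Then, for each $j$ with $N_j\mid t$, in increasing order of $j$, it has two *slots of level $j$*. The first belongs to block $B$ and the second to block $A$. Each has length $21L_j$.

The schedule is not random. Put $\theta=\theta_{N+1}+1$. By (8), $\theta\le2M^2N+1$.

**The path.** For $g\in\{A,B\}$, let $p^g(\tau)=\sum_{j\le J}p^g_j(\tau)$, where $p_j^g=0$ for $\tau\le0$. Each slot of level $j$ has an independent key, uniform in the ball of radius $L_j$ about $0$ in $\mathbb R^d$. During the first $20L_j$ time units of a slot of level $j$ and block $g$, the component $p^g_j$ moves linearly to that key. At all other times it is constant.

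Let the locks $\xi_1,\dots,\xi_N$ be uniform in $[-1,1]^m$, independent of each other and of the keys. Put

$$p^U(\tau)=\frac{M^{3/2}}{\sqrt m}\sum_t\beta_t(\tau)\xi_t .$$

The $C^2$ function $\beta_t$ rises from $0$ to $1$ on $[\theta_t+M^2/3,\theta_t+2M^2/3]$. It equals $1$ until $\theta_{t+1}$, returns to $0$ at $\theta_{t+1}+M^2/3$, and vanishes elsewhere. The sets $\{\beta_t>0\}$ are disjoint. For large $M$, we can arrange

$$\sqrt m\,\|\dot p^U\|_\infty\le1/10,\qquad \sqrt m\,\|\ddot p^U\|_\infty\le1.$$

Each of $p^A,p^B,p^U$ then has Euclidean speed at most $1/10$ and norm at most $\theta/10$.

**Walls.** For a vector $\alpha$ and $\eta>0$, define the soft minimum

$$\mu_\eta(\alpha)=\min\Big\{\langle\lambda,\alpha\rangle+\tfrac\eta2(|\lambda|^2-1):\lambda\ge0,\ \textstyle\sum_i\lambda_i=1\Big\}.$$

Its gradient is the minimizing $\lambda$. This is the projection of $-\alpha/\eta$ on the simplex, so it is $1/\eta$-Lipschitz. Also,

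$$\min_i\alpha_i-\eta/2\le\mu_\eta(\alpha)\le\min_i\alpha_i. \tag{10}$$

If $\alpha_i\ge\alpha_l+\eta$ for some $l$, the optimality conditions give $\lambda_i=0$. The argument $\alpha_i$ can then be deleted.

A *wall* is specified by a block $g$, a center $c$, a time interval $[s,s^+]$, a width $w\ge0$, a slope $\kappa\ge1$ and a base $\sigma$. It is the function $\omega=\mu_{\kappa^2}(\alpha_1,\dots,\alpha_5)$, where

$$\begin{gathered}
\alpha_1=2(\tau-\sigma),\qquad \alpha_2=3\kappa(\tau-s+10),\qquad \alpha_3=\kappa(|x^g-c|-w),\\
\alpha_4=\alpha_3-\tfrac\kappa2(s-\tau),\qquad \alpha_5=\alpha_3-\tfrac\kappa2(\tau-s^+).
\end{gathered}$$

With $r(\tau)=w+\frac12\operatorname{dist}(\tau,[s,s^+])$, we have

$$\min\{\alpha_3,\alpha_4,\alpha_5\}=\kappa\big(|x^g-c|-r(\tau)\big). \tag{11}$$

A wall is negative for $\tau<s-10$, and it never exceeds $2(\tau-\sigma)$. We use three kinds of walls.

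1. *Guide walls.* There is one for each $g\in\{A,B\}$ and each integer $i\in[0,\theta]$. It has $c=p^g(i)$, $s=s^+=i$, $w=0$, $\kappa=1$ and $\sigma=i-10$.

2. *Lock walls.* There is one in each cell $t$. It has $g=U$, $s=\theta_t+M^2-10$, $c=p^U(s)$, $w=\kappa=1$ and $\sigma=s-10$. Its *level* is $-1$ and its *completion time* is $\bar s=s$. Its *opening* is the closed ball of radius $\zeta M^{3/2}$ about $c$.

3. *Key walls.* There is one in each slot, with the block $g$ and level $j$ of that slot. The time $s$ is $20L_j$ after the start of the slot, and $c=p^g(s)$, $w=w_j$, $\kappa=\kappa_j$. If the slot is in cell $t$, then $\sigma=\theta_{t^-+1}$, where $t^-\ge0$ is the largest multiple of $N_{j+1}$ less than $t$. The completion time $\bar s$ is the end of the slot. The opening is the closed ball of radius $2w_j$ about $c$.

Order the lock and key walls by time. For each of them, $s^+$ is the completion time of the next one of equal or higher level. The last wall has block $A$ and level $J$. It is the only one without such a successor, and for it we set $s^+=3\theta$. Only the centers of the walls are random.

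Finally, put

$$\Lambda(x)=\sqrt m\,\|x^U-p^U(\tau)\|_\infty,$$

$$h(x)=\max\Big\{\Lambda(x),\ \max_\omega\omega(x),\ 2|x^A|-\tau,\ 2|x^B|-\tau,\ 4(\tau-\theta)\Big\},\qquad \Phi(x)=h(x)-\tau. \tag{12}$$

**Lemma 3.1** *The walls have the following properties.*

(i) *Every wall satisfies $|p^g(\tau)-c|\le r(\tau)/5$ for all $\tau$.*

(ii) *Let $\omega$ be a lock or key wall. If $\tau\in[s-10,s^+]$ and $x^g$ is outside its opening, then $\omega=\mu_{\kappa^2}(\alpha_1,\alpha_2)$ near $x$. If also $\tau\ge\bar s$, then $\omega=\alpha_1$ near $x$.*

*Proof* (i) By the speed bound, it suffices to consider $\tau\in[s,s^+]$. For guide and lock walls, $p^g=c$ on this interval.

Consider a key wall of level $j$. The next wall of level at least $j$ belongs to the other block. Hence only the components $p^g_i$ with $i<j$ can move during $[s,s^+]$. The second inequality in (9) applies.

(ii) We first show that a key wall of level $j$ satisfies

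$$s^+-\sigma\le6M^2N_{j+1}. \tag{13}$$

For $j=J$, this follows from $s^+\le3\theta$. For $j<J$, cell $t^-+N_{j+1}$ exists, because $N_{j+1}\mid N$. The time $s^+$ is no later than the end of the first slot of level $j+1$ in that cell. Between $\sigma$ and this moment there are $N_{j+1}$ quiet parts, at most $2N_{j+1}/N_i$ slots of each level $i\le j+1$, and no other slots. Thus (13) follows from (8).

Outside the opening of a key wall, (9), (11) and (13) give

$$\min\{\alpha_3,\alpha_4,\alpha_5\}>\kappa_j(w_j-5)\ge\alpha_1+\kappa_j^2.$$

If $\tau\ge\bar s=s+L_j$, then also $\alpha_2>\kappa_jw_j\ge\alpha_1+\kappa_j^2$.

For a lock wall, $\alpha_1\le40+42L_0$ and $r(\tau)\le6$. By (8), $\min\{\alpha_3,\alpha_4,\alpha_5\}>\alpha_1+1$ outside the opening. If $\tau\ge\bar s$, then $\alpha_2-\alpha_1\ge10$.

In each case, the indicated arguments exceed $\alpha_1+\kappa^2$ near $x$ and can be deleted there. □

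**Lemma 3.2** *The function $\Phi$ is $17$-weakly convex and $G_0$-Lipschitz, with a nonrandom $G_0\le C(\sqrt m+N^{1/K})$. Moreover, $\Phi(0)=0$ and $\inf\Phi\ge-\theta$.*

*Proof* The five arguments of a wall are convex. The squares of their Lipschitz constants sum to at most $17\kappa^2$. With $\lambda=\nabla\mu_{\kappa^2}(\alpha(x))$, it follows that

$$\omega(x')\ge\omega(x)+\sum_i\lambda_i\big(\alpha_i(x')-\alpha_i(x)\big)-\tfrac{17}2|x'-x|^2 .$$

The sum is convex in $x'$, so $\omega$ is $17$-weakly convex. The function $\Lambda$ is a maximum of functions whose Hessians have norm at most $1$. The other terms of (12) are convex. This proves the first assertion.

A wall is $3\kappa$-Lipschitz, and $\kappa_J\le4MP^2N^{1/K}$. The function $\Lambda$ is $(\sqrt m+1)$-Lipschitz. This gives $G_0$.

The origin lies on the path, so all walls are nonpositive there by (10), (11) and Lemma 3.1(i). Thus $\Phi(0)=0$. Finally, $\Phi\ge\max\{-\tau,3\tau-4\theta\}\ge-\theta$. □

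**Lemma 3.3** *Let $X$ be the whole space, or a cube centered at $0$ with half-side greater than $\theta$. Let*

$$Z=\{x:\tau=\theta,\ |x^A-p^A(\theta)|\le2\}.$$

*Every $x\in X\setminus Z$ has a feasible direction $v\ne0$ with $\Phi'(x;v)\le-|v|/8$.*

*Proof* Note that $h\ge0$. The derivative $h'(x;v)$ is the largest derivative of an active term in (12). The derivative of a wall is $\sum_i\lambda_i\alpha_i'(x;v)$. All directions below are feasible, because the path stays inside the cube. There are three cases.

*Case 1: $h(x)>0$ and $\tau\le0$.* The only walls that can be positive are guide walls with $i\le10$. These have center $0$ and are at most $|x^g|$. If one were active, then $0<h(x)\le|x^g|<2|x^g|-\tau$, which is impossible. The term $4(\tau-\theta)$ is also inactive. For $v=(1,0,0,0)$, we get $h'(x;v)\le0$, so $\Phi'(x;v)\le-1$.

*Case 2: $h(x)>0$ and $\tau>0$.* Let $v^g$ be the unit vector from $x^g$ toward $p^g(\tau)$, or zero if the two coincide. Put $v=(-\frac14,v^A,v^B,v^U)$.

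An active wall is positive. By (10), (11) and Lemma 3.1(i), it satisfies

$$|x^g-c|>r(\tau)\ge5|p^g(\tau)-c|.$$

The derivative of $|x^g-c|$ along $v^g$ is therefore at most $-\sqrt{24}/5$. It follows that each of $\alpha_1,\dots,\alpha_5$ has derivative at most $-1/2$ along $v$.

The same bound holds for an active term $2|x^g|-\tau$, since then $|x^g|>\tau/2\ge5|p^g(\tau)|$. If $\Lambda$ is active, then $x^U\ne p^U(\tau)$, and $\Lambda'(x;v)\le-1+1/40$ because $\sqrt m\|\cdot\|_\infty\ge|\cdot|$. The last term of (12) has derivative $-1$. Thus $\Phi'(x;v)\le-1/2+1/4$, and $|v|<2$.

*Case 3: $h(x)=0$.* Then $0\le\tau\le\theta$ and $x^U=p^U(\tau)$. The guide walls with $i=\lfloor\tau\rfloor$ are nonpositive at $x$, and they have $\alpha_1,\alpha_2\ge20$. By (10) and (11), $|x^g-p^g(i)|\le1$. Hence

$$|x^g-p^g(\tau)|\le2,\qquad g\in\{A,B\}.$$

Since $x\notin Z$, we have $\tau<\theta$.

An active wall satisfies

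$$r(\tau)\le|x^g-c|\le|x^g-p^g(\tau)|+r(\tau)/5.$$

This is impossible for a lock wall. For the other walls it gives $r(\tau)\le5/2$, which excludes key walls. An active guide wall thus has $|\tau-i|\le5$. Then $\alpha_1,\alpha_2\ge10$, while the least argument is at most $1/2$. So $\lambda_1=\lambda_2=0$.

For $v=(1,0,0,\dot p^U(\tau))$, we now have $\Lambda'(x;v)=0$ and $h'(x;v)\le1/2$. Hence $\Phi'(x;v)\le-1/2$, and $|v|<2$. □

## 4 Optimality Results

We show that a successful algorithm must pay separately for a fixed fraction of the cells.

Fix a cell $t$. Call a wall *new* if it is a lock or key wall of a cell $t'\ge t$, or a guide wall with $i>\theta_t+M^2$. All other walls are determined by the keys and locks of the cells before $t$.

For $\tau\le2\theta$, consider the new lock and key walls with $\bar s\le\tau$. If there are any, the last one of highest level is called the *guard* at time $\tau$. A lock or key wall is *rising* if $s-10\le\tau<\bar s$. At most one wall is rising at any time.

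Let $\mathcal G_t(\tau)$ consist of the following walls, when they exist:

- the guard;
- the rising wall, if it is new and either there is no guard or its level exceeds that of the guard.

For $\tau>2\theta$, put $\mathcal G_t(\tau)=\emptyset$. Membership in $\mathcal G_t(\tau)$ depends only on the schedule. The only lock wall that can belong to $\mathcal G_t(\tau)$ is that of cell $t$, and in that case $\beta_t(\tau)=1$.

Let $E_t$ be the set of points $x$ such that, for some wall in $\mathcal G_t(\tau)$, the corresponding block $x^g$ lies in its opening.

**Lemma 4.1** *For each cell $t$, the following hold.*

(i) *Every point within distance $1$ of $Z$ belongs to $E_t$.*

(ii) *For $x\notin E_t$, the pair $(\Phi(x),\partial\Phi(x))$ is a fixed function of $x$, of the keys and locks of the cells before $t$, and of $(\Lambda(x),\partial\Lambda(x))$.*

*Proof* (i) For $|\tau-\theta|\le1$, the guard is the last wall. It has block $A$, center $p^A(\theta)$, and an opening of radius greater than $3$.

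(ii) We show that, near $x$, the new walls in (12) can be replaced by a nonrandom function selected by $t$ and $\tau$. The assertion then follows from the subdifferential formula for a finite maximum of weakly convex functions.

All new walls have $\sigma\ge0$. If $\tau>2\theta$, they are at most $2\tau<4(\tau-\theta)$ and can be omitted. Now let $\tau\le2\theta$. Walls with $\tau<s-10$ are negative and can be omitted. If there is no guard, this removes every new wall outside $\mathcal G_t(\tau)$. A rising wall in $\mathcal G_t(\tau)$ is nonrandom near $x$ by Lemma 3.1(ii).

Suppose there is a guard, with base $\sigma_*$. No later wall of equal or higher level is complete, so the guard has $\bar s\le\tau<s^+$. By Lemma 3.1(ii), it equals $2(\tau-\sigma_*)$ near $x$. It therefore dominates every wall with base $\sigma\ge\sigma_*$.

It remains to check this inequality for the remaining new walls outside $\mathcal G_t(\tau)$. These are guide walls, or have level at most that of the guard.

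If the guard is the lock wall of cell $t$, only guide walls remain. Their bases exceed $\theta_t+M^2-10>\sigma_*$.

Suppose the guard is a key wall of level $j$. Then $\sigma_*=\theta_{t_*+1}$, where $t_*$ is the largest multiple of $N_{j+1}$ less than the index of its cell. We have $t_*<t$, since otherwise cell $t_*$ would contain a complete new wall of level $j+1$. New guide and lock walls have $\sigma\ge\theta_t\ge\sigma_*$. For a new key wall of level $i\le j$, the number $t_*$ is a multiple of $N_{i+1}$ less than the index of its cell. Hence its base is also at least $\sigma_*$. □

Define the nonrandom weight

$$\pi_t(\tau)=\sum_{\text{key walls }\omega\in\mathcal G_t(\tau)}R_{\operatorname{level}(\omega)}^{-d/2}.$$

**Lemma 4.2** *If $d\ge8K+8$, then $\sum_t\pi_t(\tau)\le C/d$ for every $\tau$.*

*Proof* Suppose that $\mathcal G_t(\tau)$ contains a key wall of level $j$. It contains only one, and no new wall of higher level is complete. Let $t_1$ be the last cell begun by time $\tau$. Then $t\le t_1$, and $[t,t_1-1]$ contains no multiple of $N_{j+1}$. This leaves at most $N_{j+1}\le R_j^{2K+1}$ values of $t$. Hence

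$$\sum_t\pi_t(\tau)\le\sum_jR_j^{2K+1-d/2}\le P^{-d/4}\sum_jR_j^{-1}\le C/d. \qquad\square$$

The next lemma bounds the information obtained from a lock. That a maximum of coordinates reveals little per call is a standard idea in convex lower bounds [4, 16].

**Lemma 4.3** *Let $\xi$ be uniform in $[-1,1]^m$. In each of at most $m/2$ rounds, a player chooses $u,v\in\mathbb R^m$ as functions of the earlier replies. The reply consists of $\|v-\xi\|_\infty$, all indices at which this norm is attained, and the coordinates of $\xi$ with these indices. Then the probability that $|u-\xi|\le\zeta\sqrt m$ in some round is at most $1/10$.*

*Proof* We give a more informative reply. Among the coordinates not yet disclosed, we disclose the index and value of the one that maximizes $|v_i-\xi_i|$. It is almost surely unique. The original reply can be recovered from the disclosed coordinates.

By induction, the undisclosed coordinates are conditionally independent and uniform on intervals $I_i$. Let $V=\prod|I_i|/2$, where the product is over these coordinates and each factor is at most $1$.

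In a given round, let $F_i$ be the conditional distribution function of $|v_i-\xi_i|$, and let $\nu$ be the maximum over the undisclosed coordinates. The $F_i$ are continuous, so $W=\prod F_i(\nu)$ is conditionally uniform on $[0,1]$. The reply removes one interval and multiplies the length of each other interval by $F_i(\nu)$. Thus the new value of $V$ is at least $WV$.

Since $\mathbb E\log(1/W)=1$, Markov's inequality shows that, with probability at least $19/20$, we have $V\ge e^{-10m}$ in all rounds.

Consider a round that begins with $V\ge e^{-10m}$ and $l\ge m/2$ undisclosed coordinates. A ball of radius $\zeta\sqrt m$ in $\mathbb R^l$ has volume at most $(6\zeta)^l$. The conditional probability that $|u-\xi|\le\zeta\sqrt m$ is therefore at most $(3\zeta)^le^{10m}\le e^{-5m}$. The total probability is at most $1/20+me^{-5m}/2<1/10$. □

**Lemma 4.4** *Let $d\ge8K+8$. A randomized algorithm queries at most $Q$ points and receives $(\Phi(x),\partial\Phi(x))$ at each. The probability that some query lies within distance $1$ of $Z$ is at most*

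$$\frac15+\frac{CQ}{mN}.$$

*Proof* By conditioning on its random choices, we may assume that the algorithm is deterministic. Let $\tau_1,\tau_2,\dots$ be the times of its queries. Call cell $t$ *expensive* if

$$\sum_i\pi_t(\tau_i)>\frac1{10}\qquad\text{or}\qquad\#\{i:\beta_t(\tau_i)>0\}>\frac m2 .$$

By Lemma 4.2, the inequality $m\le d$, and the disjointness of the sets $\{\beta_t>0\}$, at most $CQ/m$ cells are expensive in any run. We claim that, for each $t$,

$$\mathbb P(\text{some query lies in }E_t\text{ and cell }t\text{ is not expensive})\le1/5. \tag{14}$$

Consider a simulated run in which every query is answered by the function in Lemma 4.1(ii), whether or not it lies in $E_t$. The algorithm may be defined arbitrarily on histories that cannot occur. The simulated and true queries agree up to and including the first one in $E_t$. Thus the event in (14) implies one of two events for the simulated run.

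(a) A query lies in the opening of a key wall of $\mathcal G_t(\tau)$, while the sum of the weights $\pi_t$ up to and including that query is at most $1/10$.

(b) One of the first $\lfloor m/2\rfloor$ queries with $\beta_t>0$ lies in the opening of the lock wall of cell $t$.

The simulated run is independent of the keys of cells $t,\dots,N$. Given all other keys, the center of a key wall of level $j$ is uniform in a ball of radius $L_j$. A fixed point lies in its opening with probability at most $(2w_j/L_j)^d=R_j^{-d/2}$. Conditioning on the simulated run and applying the union bound gives $\mathbb P(\mathrm a)\le1/10$.

For (b), condition on all keys and on all locks except $\xi_t$. The simulated run depends on $\xi_t$ only through $(\Lambda,\partial\Lambda)$. Where $\beta_t=0$ we also have $\dot\beta_t=0$, so this pair does not depend on $\xi_t$. Where $\beta_t>0$, it is determined by the reply in Lemma 4.3 to

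$$v=\sqrt m\,x^U/\big(M^{3/2}\beta_t(\tau)\big).$$

The query lies in the opening exactly when $u=\sqrt m\,x^U/M^{3/2}$ satisfies $|u-\xi_t|\le\zeta\sqrt m$. Lemma 4.3 gives $\mathbb P(\mathrm b)\le1/10$. This proves (14).

By Lemma 4.1(i), a query within distance $1$ of $Z$ lies in every $E_t$. The probability of such a query is therefore at most $1/5+\mathbb P(t\text{ is expensive})$ for each $t$. Averaging over $t$ completes the proof. □

**Theorem 4.1** *For each $K\ge2$ there are positive constants $n_0,C_0,c_0$ with the following property. Let $n\ge n_0$, $C_0\le T\le\Gamma^K$ and $z_0=0$. Let $X=\mathbb R^n$, or $X=[-D,D]^n$ with $D\ge\Delta/\varepsilon$. Suppose that a randomized algorithm makes at most $Q$ calls and returns an $\varepsilon$-stationary point with probability at least $1/2$ on every problem satisfying (A1) and (A2). Then*

$$Q\ge c_0\min\{n,\Gamma^2\}\,T .$$

*This remains true if every call returns all maximizers, if every $f(\cdot,y)$ has a $\rho$-Lipschitz gradient, and, in the case of the cube, if $Y$ is compact.*

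*Proof* Rescaling the variables and the objective preserves $\Gamma$, $T$ and the condition on $D$. We may therefore assume $\rho=18$ and $\varepsilon=1/10$. Then $G=\Gamma/10$ and $\Delta=T/1800$.

Let $c_1>0$ be small, depending only on $K$. Put

$$d=\lfloor(n-1)/3\rfloor,\qquad m=\min\{d,\lfloor c_1\Gamma^2\rfloor\}.$$

Choose $J$ with $N_J\le c_1T<N_{J+1}$. Let $N$ be the largest multiple of $N_J$ not exceeding $c_1T$. For large $n_0$ and $C_0$, these choices are possible and give $d\ge8K+8$, $m\ge1$ and $N\ge c_1T/2$.

Take the function (12), constant in any unused coordinates. Since $N^{1/K}\le c_1^{1/K}\Gamma$, Lemma 3.2 and the bound on $\theta$ give $5G_0\le G$ and $\theta\le\Delta$ when $c_1$ is small. The representation (4) then satisfies (A1) and (A2), and it has the additional properties stated. As $18>17$, a call that returns all maximizers reveals exactly $(\Phi(x),\partial\Phi(x))$.

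If $z$ is $\varepsilon$-stationary, then (2) and Lemma 3.3 give $\hat z\in Z$. Also $|z-\hat z|\le1/360$. Treat the output as one further query. Lemma 4.4 gives

$$\frac12\le\frac15+\frac{C(Q+1)}{mN}.$$

The assertion follows, after increasing $C_0$ if necessary. □

**Corollary 4.1** *Formula (3) holds. In particular, there is an absolute constant $n_0$ such that, for every $n\ge n_0$, all $\rho,G,\Delta>0$ and all sufficiently small $\varepsilon$,*

$$\mathcal N=\Theta\big(n\rho\Delta/\varepsilon^2\big),$$

*with absolute implied constants. The algorithm of Sect. 1 attains this order.*

*Proof* If $T\ge\log\Gamma$, the bounds of Theorems 2.1 and 4.1 agree up to a constant factor. For the second statement, take $K=3$. As $\varepsilon\to0$, we have $\Gamma\to\infty$ and $T=(\rho\Delta/G^2)\Gamma^2$. Hence eventually $n\le\Gamma^2$ and the conditions in (3) hold. □
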